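# One-Dimensional Preferences Suffice for Tabular Reinforcement Learning with a Few Convexly Penalized Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether an agent needs separate feedback on rewards and costs to respect an expert's constraints. The expert scores a trajectory by its return minus a penalty on $m$ cumulative costs, and reports only Bradley–Terry comparisons of this bounded score. The reward, the costs and the penalty are all unknown. For finite MDPs with known dynamics, in which any two feasible trajectories may be compared, we give an algorithm that finds an $\epsilon$-optimal policy under every convex Lipschitz penalty. For fixed $m$ and score range, it uses polynomially many labels and polynomial time. Exponential dependence on $m$ is unavoidable, and among piecewise-affine penalties convexity is necessary. We also classify piecewise-polynomial penalties when rewards and costs are linear in $d$ features: the hinge needs polynomially many labels, while the squared hinge needs $\exp(\Omega(\sqrt d))$.

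## 1 Introduction

Preference-based reinforcement learning (PbRL) replaces a hand-designed reward with comparisons of trajectories [2]. When the task has constraints, the usual remedy is to ask the expert more questions. Safe RLHF [3] collects one preference for reward, another for cost, and a violation label. Mao, Xu, Liu and Zhu [1] build a bi-level method for MDPs on these three signals. They argue that a one-dimensional preference cannot separate objectives from constraints, and they list the richer feedback as a limitation. Recent theory also uses separate feedback channels [4, 5, 6].

An agent might, however, act well without separating the two. Suppose that the expert's overall judgment is the return minus a penalty for violations. Can the best policy be found from that judgment alone?

Two obstacles arise. The first is that the score is not additive over time. The reward, the costs and the penalty are all hidden, so the agent does not know what to remember about a trajectory.

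The second is that the score cannot be learned everywhere. Consider $H$ binary decisions, a secret action sequence $b$, zero reward, and total cost $\frac12$ minus the Hamming distance to $b$. Under the hinge penalty, the score is $-\frac12$ at $b$ and $0$ elsewhere. The score class therefore has eluder dimension at least $2^H$, and the general guarantees of [7, 8] are exponential.

In this example the hidden trajectory is worse than the rest. Our main observation is that convexity of the penalty prevents a *better* trajectory from hiding.

**Contribution.** We prove four results.

1. A concave function of a few hidden additive criteria that is nearly constant on an explicit set of test paths cannot be much larger on any path. The set has polynomial size when the number of criteria is fixed (Lemma 4.1).
2. In finite MDPs with known dynamics and comparisons of arbitrary feasible trajectories, one-dimensional feedback suffices for every unknown convex Lipschitz penalty. The cost is $(|S||A|)^{O(m)}(2mHL/\epsilon)^{O(m^2)}$ for bounded scores and Lipschitz constant $L$ (Theorem 5.1). If the penalty is exact, the policy is nearly safe and nearly as good as the best almost surely safe policy (Corollary 5.2).
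3. The hinge requires $\Omega(|A|^{m+1}/\epsilon^2)$ labels, and every nonconvex piecewise-affine penalty requires $2^H$ (Theorem 5.3).
4. With linear features and known dynamics, a piecewise-polynomial penalty admits polynomial label complexity exactly when it is the maximum of its pieces (Theorem 5.4).

**Related works.** Appendix A discusses earlier results and the sources of our tools.

## 2 Model and Problem statement

**Markov decision process (MDP).** The MDP is $(S,A,\gamma,H,P_0,P)$ with $\gamma\in(0,1]$. The sets $S$ and $A$ are finite except in Theorem 5.4, and the agent knows the dynamics. Policies may be randomized and history dependent. A trajectory $\tau=s_0,a_0,\dots,s_{H-1},a_{H-1}$ is *feasible* if some policy can generate it.

The reward $r(s,a)\in\mathbb R$ and the cost $c(s,a)\in\mathbb R^m$, $m\ge1$, are unknown and satisfy $\|(r,c)(s,a)\|_2\le1$. Put $k=m+1$ and
$$J(\tau)=(J_r(\tau),J_c(\tau))=\sum_{h=0}^{H-1}\gamma^h(r,c)(s_h,a_h)\in\mathbb R^k .$$
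A trajectory is *safe* if $J_c(\tau)\le0$ coordinatewise.

**Expert's preference-based feedback.** The expert has a penalty $\Psi:\mathbb R^m\to\mathbb R$ and the score
$$U(\tau)=J_r(\tau)-\Psi(J_c(\tau)).$$
Given $(\tau,\tau')$, the expert prefers $\tau$ with probability $\sigma(U(\tau)-U(\tau'))$, where $\sigma(x)=1/(1+e^{-x})$. Labels are independent across queries, and there is no other feedback.

The agent may submit any two feasible trajectories, repeatedly. In a deterministic MDP these are ordinary rollouts. In a stochastic MDP they may be stitched from feasible transitions.

**Assumption 2.1.** We have $U(\tau)=G(J(\tau))$, where $G$ is concave and $L$-Lipschitz on the ball of radius $H$ in $\mathbb R^k$. Scores of feasible trajectories differ by at most $B$. The agent knows $m$, $L\ge1$ and $B\ge1$, but not $G$.

This covers every convex Lipschitz $\Psi$, through $G(r,c)=r-\Psi(c)$. It also covers any other concave trade-off among $k$ hidden criteria. We write $\kappa=1/\sigma'(B)=e^{\Theta(B)}$ for the usual Bradley–Terry constant.

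**Problem statement.** Let $\mathcal H(\pi)$ be the discounted entropy, as in [1], and let $\alpha\ge0$ be known. Given $\epsilon\in(0,1]$, the agent seeks an $\epsilon$-optimal policy for
$$V(\pi)=E^\pi[U(\tau)]+\alpha\mathcal H(\pi).$$

## 3 Problem formulation and Bi-level Setup

Fix a feasible trajectory $\tau_{\rm ref}$ and subtract a constant from $G$ so that $U(\tau_{\rm ref})=0$. Then $|U|\le B$.

**The trajectory graph.** The nodes are a source, the reachable pairs $(h,s)$, and a sink. The source is joined to $(0,s)$ when $P_0(s)>0$. Each action $a$ gives an edge from $(h,s)$ to $(h+1,s')$ when $P(s'|s,a)>0$, or to the sink when $h=H-1$.

Such an edge $e$ carries the hidden vector $z_e=\gamma^h(r,c)(s,a)$, and source edges carry $0$. Write $z(p)$ for the sum along a path $p$. Feasible trajectories are exactly the source-to-sink paths. They have $n=H+1$ edges and satisfy $z(\tau)=J(\tau)$. The graph has at most $E=n|S|^2|A|$ edges.

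**Score automata.** A *score automaton* $M$ consists of three things:

- for each node $v$, a set $\mathrm{Pre}(v)$ of paths from the source to $v$, called *representatives*;
- for each edge $e:v\to v'$ and each $p\in\mathrm{Pre}(v)$, a successor $\mathrm{next}(p,e)\in\mathrm{Pre}(v')$;
- a value in $[-B,B]$ for each representative at the sink.

On input $\tau=e_1\cdots e_n$, the automaton starts at the empty path $p_0$ and moves to $p_h=\mathrm{next}(p_{h-1},e_h)$. Its output $M(\tau)$ is the value of $p_n$.

**The lower-level problem.** Given $M$, let $\pi_M$ maximize $V_M(\pi)=E^\pi[M(\tau)]+\alpha\mathcal H(\pi)$. This is an MDP whose states are the representatives and whose reward is terminal. Backward induction solves it, with soft maxima when $\alpha>0$.

**The upper-level problem.** We seek $M$ such that
$$U(\tau)\le M(\tau)+\epsilon/4\quad\text{for every feasible }\tau, \tag{1}$$
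$$E^{\pi_M}[M(\tau)-U(\tau)]\le\epsilon/2. \tag{2}$$

**Lemma 3.1.** *If (1) and (2) hold, then $\pi_M$ is $\epsilon$-optimal.*

Indeed, $V(\pi)\le V_M(\pi)+\epsilon/4\le V_M(\pi_M)+\epsilon/4\le V(\pi_M)+3\epsilon/4$ for every $\pi$.

Condition (2) says that the policy does not exploit errors in the model, which is the misalignment concern of [1]. Rollouts can check it. Condition (1) concerns exponentially many trajectories and is the main difficulty.

## 4 Algorithm

### 4.1 Certifying that no better trajectory is hidden

In a directed acyclic graph, fix one path for each ordered pair of vertices joined by a path. A *segment* is one of these fixed paths or a single edge. A *test path* is a concatenation of at most $20k$ segments. The definition involves neither $G$ nor the hidden vectors.

**Lemma 4.1.** *Let the edges carry vectors $z_e\in\mathbb R^k$ of norm at most $1$. Let $G$ be concave and $L$-Lipschitz on $\mathbb R^k$, and let $0<\eta\le nL$. Fix two vertices such that every path between them has $n$ edges. If $|G(z(\tau))-y|\le\eta$ for every test path $\tau$ between them, then every path $\tau$ between them satisfies*
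$$G(z(\tau))\le y+5\cdot10^4\,k^{7/2}n^{3/2}\sqrt{L\eta}.$$

The error does not depend on the size of the graph. This matters because we apply the lemma to the automaton, whose size grows as $\eta$ shrinks. The proof is in Appendix B.

The *graph of $M$* has the representatives as vertices. For each pair $(p,e)$ it has an edge from $p$ to $\mathrm{next}(p,e)$ carrying $z_e$. Its complete paths correspond one-to-one to feasible trajectories, and $M$ is constant on paths with the same endpoint. Lemma 4.1 thus reduces (1) to checking $M\approx U$ on the complete test paths of this graph.

### 4.2 Algorithm statement

Set
$$\eta=\frac{\epsilon^2}{4\cdot10^{10}k^7n^3L},\qquad \nu=\frac{\eta}{4n+1}.$$

**Estimating scores.** When the $j$-th distinct trajectory $\tau$ is needed, compare it with $\tau_{\rm ref}$ a total of $\lceil\kappa^2\nu^{-2}\ln(8j^2/\delta)/2\rceil$ times. Clip the winning frequency to $[\sigma(-B),\sigma(B)]$ and apply $\sigma^{-1}$. The result $\hat U(\tau)$ is stored and reused.

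**Building the automaton.** Each node $v$ also holds a set $\mathrm{Suf}(v)$ of paths from $v$ to the sink. Process the nodes layer by layer. For $p\in\mathrm{Pre}(v)$ and $e:v\to v'$, look for $p'\in\mathrm{Pre}(v')$ with
$$|\hat U(peu)-\hat U(p'u)|\le4\nu\quad\text{for all }u\in\mathrm{Suf}(v'). \tag{3}$$
If there is none, add $p'=pe$ to $\mathrm{Pre}(v')$. Set $\mathrm{next}(p,e)=p'$. A representative $p$ at the sink receives the value $\hat U(p)$.

**Using a counterexample.** A *counterexample* is a trajectory $\tau=e_1\cdots e_n$ with $|\hat U(\tau)-M(\tau)|>4n\nu$. The hybrid trajectories $p_he_{h+1}\cdots e_n$ lead from $\tau$ to $p_n$. Hence some $h$ satisfies
$$|\hat U(p_{h-1}e_hu)-\hat U(p_hu)|>4\nu,\qquad u=e_{h+1}\cdots e_n. \tag{4}$$

> **Algorithm 1** Single-Axis PbRL
>
> **Require:** $m,L,B,\epsilon,\delta$.
>
> Put the empty path in $\mathrm{Pre}(\text{source})$ and in $\mathrm{Suf}(\text{sink})$. All other sets start empty.
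>
> **for** $t=1,2,\dots$ **do**
> 1. Build $M$ by (3), keeping all earlier representatives.
> 2. Evaluate $\hat U$ on every complete test path of the graph of $M$.
> 3. Compute $\pi_M$. Evaluate $\hat U$ on $\lceil(8B/\epsilon)\ln(4t^2/\delta)\rceil$ of its rollouts.
> 4. If steps 2 and 3 find no counterexample, **return** $\pi_M$.
> 5. Otherwise take one counterexample, find $h$ and $u$ as in (4), and add $u$ to the set $\mathrm{Suf}$ at the endpoint of $e_h$.

## 5 Analytical result

**Theorem 5.1.** *In the finite model of Section 2, suppose Assumption 2.1 holds. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal policy using at most*
$$\kappa^3\,(|S||A|)^{O(m)}\,(2mHL/\epsilon)^{O(m^2)}\ln^2(2/\delta)$$
*labels and arithmetic operations.*

The algorithm never estimates the reward, the costs or the penalty. It nevertheless enforces the constraints whenever the expert penalizes them strongly enough.

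To state this, let $\Phi\ge0$ vanish exactly on the safe orthant. Write $J_r(\pi)=E^\pi J_r(\tau)$ and $\mathrm{Viol}(\pi)=E^\pi\Phi(J_c(\tau))$. Suppose an almost surely safe policy exists, and let $\mathrm{OPT}$ be the best return among such policies. Let $\lambda^*\ge0$ be the least number with
$$J_r(\pi)-\lambda^*\mathrm{Viol}(\pi)\le\mathrm{OPT}\quad\text{for all }\pi.$$
It is finite because every policy is a mixture of finitely many deterministic ones.

**Corollary 5.2.** *In Theorem 5.1, let $\alpha=0$ and $\Psi=\lambda\Phi$ with $\lambda\ge\lambda^*+1$. Then, with probability at least $1-\delta$, the returned policy $\hat\pi$ satisfies $J_r(\hat\pi)\ge\mathrm{OPT}-\epsilon$ and $\mathrm{Viol}(\hat\pi)\le\epsilon$.*

In the lower bounds, $\alpha=0$ and the agent may know $\Psi$. They apply to every algorithm that uses at most $T$ labels and is $\epsilon$-optimal with probability at least $2/3$ on every instance. A penalty is *piecewise affine* if it is continuous and affine on each of finitely many polyhedra covering $\mathbb R^m$.

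**Theorem 5.3.** *The following hold for deterministic finite MDPs with $B=1$.*

*(i) Let $\Psi(c)=\max\{0,c_1,\dots,c_m\}$ or $\Psi(c)=\sum_j(c_j)_+$. If $|S|=H=m+1$, $|A|^{m+1}\ge6$ and $\epsilon\le1/(3\sqrt{m+1})$, then $T\ge2|A|^{m+1}/(9\epsilon^2)$.*

*(ii) Let $\Psi$ be piecewise affine and not convex. There is $c_\Psi>0$ such that $T\ge2^H$ for all large $H$, with $|S|=H$, $|A|=2$ and $\epsilon=c_\Psi/H$.*

By (i), the exponent of $|A|$ in Theorem 5.1 has the right order. By (ii), a fixed piecewise-affine penalty is polynomially learnable in finite MDPs if and only if it is convex.

We next allow arbitrary state and action spaces, with known dynamics and $\alpha=0$. Let $J(\tau)=\Theta x(\tau)$, where the features $x(\tau)\in\mathbb R^d$ are known and $\|x(\tau)\|\le1$. The unknown matrix $\Theta$ has rows of norm at most $R$, which replaces the per-step bound.

Call $\Psi$ *piecewise polynomial with pieces $\psi_1,\dots,\psi_K$* if $\Psi(c)\in\{\psi_1(c),\dots,\psi_K(c)\}$ for every $c$, and each polynomial $\psi_i$ agrees with $\Psi$ on a nonempty open set. Let $q=\max\{1,\max_i\deg\psi_i\}$.

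**Theorem 5.4.** *Fix such a penalty. Hidden constants depend only on $\Psi$ and $R$.*

*(i) If $\Psi=\max_i\psi_i$, then $\tilde O(d^{q(K+1)}/\epsilon^{2K})$ labels on rollouts suffice with probability at least $1-\delta$, for every $R$. No stitching is needed, and no running-time bound is claimed.*

*(ii) Otherwise there are $R$ and $\epsilon>0$ for which $T\ge\exp(\Omega(d^{1/q}))$, even when $H=1$.*

*(iii) For $\Psi=\max\{0,c_1,\dots,c_m\}$, $R=1$, small $\epsilon$ and large $d$, the label complexity lies between $\Omega(d^{m+1}/\epsilon^2)$ and $\tilde O(d^{m+2}/\epsilon^{2m+2})$.*

## 6 Examples

Table 1 applies the theorems to common penalties. The squared hinge shows that Theorem 5.1 depends on tabular structure: its piece $c^2$ lies above the penalty when $c<0$.

**Table 1:** Label complexity for fixed $m$ and bounded scores.

| Penalty | Finite MDP | $d$ linear features |
|---|---|---|
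| $\max_j(c_j)_+$ or $\sum_j(c_j)_+$ | polynomial | polynomial |
| $(c)_+^2$ or one-sided Huber | polynomial | $\exp(\Omega(\sqrt d))$ |
| $(c)_+^3$ | polynomial | polynomial |
| $\min\{1,(c)_+\}$ | at least $2^H$ | $\exp(\Omega(d))$ |

## 7 Conclusion

In a known finite MDP, a few convexly penalized constraints can be handled efficiently from overall preferences alone, provided any feasible trajectories can be compared. One-dimensional feedback can require exponentially many labels when there are many constraints, when the penalty is nonconvex, or when a general feature model meets a penalty such as the squared hinge.

## A Related work

**PbRL with constraints and nonlinear scores.** The methods in [1, 3–6] receive separate feedback on rewards and costs. The results in [7, 8] allow a single nonlinear score but scale with its eluder dimension.

The closest algorithmic result is that of Peng, Tian and Fain [9]. They optimize a nonlinear function of a constant number of accumulated rewards, given the function and the per-step reward vectors. Theorem 5.1 hides both, at the price of concavity.

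Ren and Xie [10] study offline learning with a known nonlinear aggregation and prove an exponential lower bound for the all-success objective. Cohen-Addad et al. [11] optimize linear objectives from noiseless comparisons. We know of no earlier polynomial guarantee for an unknown concave function of hidden additive criteria.

**Tools.** The automaton construction is an approximate form of Angluin's algorithm [12], with the counterexample analysis of Rivest and Schapire [13]. Automata learning has been applied to non-Markovian rewards [14]. Angluin's algorithm needs an equivalence oracle. Lemma 4.1 supplies a one-sided substitute and is the main new ingredient.

The integer relations in its proof come from the pigeonhole argument behind Siegel's lemma, which is used in a related way in [15]. Theorem 5.4(i) combines optimistic maximum likelihood, as in [8], with the polynomial lifting of [16]. One-sided complexity measures appear in [17]. Nearly orthogonal actions are a standard source of lower bounds [19].

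## B Proof of Lemma 4.1

Put $\rho=\eta/L\le n$, $\ell=5k$ and $Q=\lceil(25nk/\rho)^{1/4}\rceil$. Then $Q^2\le20\sqrt{nkL/\eta}$.

Say that a vector $w$ *depends on* a list $w_1,\dots,w_s$ if there are integers $1\le a_0\le Q$ and $|a_i|\le Q$ with
$$\Big\|a_0w-\sum_ia_iw_i\Big\|\le\rho.$$
The list may be empty. Dependence persists when the list grows.

**Step 1: independent lists are short.** Suppose a list has $\ell$ vectors of norm at most $2n$, none depending on its predecessors. Consider the $(Q+1)^\ell$ combinations with coefficients in $\{0,\dots,Q\}$. Any two are more than $\rho$ apart, since otherwise the last vector on which they differ would depend on its predecessors.

These combinations lie in a ball of radius $2n\ell Q$. Comparing volumes gives
$$(Q+1)^{5k}\le(1+4n\ell Q/\rho)^k\le(25nkQ/\rho)^k.$$
Hence $Q^4<25nk/\rho$, a contradiction. Every such list therefore has fewer than $\ell$ members.

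**Step 2: cutting a path into blocks.** Let $\tau^*=e_1\cdots e_n$ visit $v_0,\dots,v_n$. Let $\chi(i,j)$ be the fixed path from $v_i$ to $v_j$, which is empty when $i=j$. For $i<j$ define
$$w(i,j)=z(\chi(i,j-1)e_j)-z(\chi(i,j)).$$
Then $\|w(i,j)\|\le2n$, and telescoping gives
$$z(e_{i+1}\cdots e_j)-z(\chi(i,j))=\sum_{j'=i+1}^{j}w(i,j'). \tag{5}$$

Start with $i=0$ and two empty lists $I_1,I_2$. For $j=1,\dots,n$, do the following.

- If $w(i,j)$ depends on $I_2$, call it *absorbed*.
- Otherwise close the block $[i,j]$. Append $w(i,j)$ to $I_1$ if it does not depend on $I_1$, and to $I_2$ if it does. Then set $i=j$.

By Step 1, each list ends with fewer than $\ell$ members. Every member of $I_2$ depends on the final $I_1$, and every absorbed vector depends on the final $I_2$. Index the closed blocks by $t$, and write $w_t$ for the vector appended at block $t$.

A closed block $[i,j]$ has a *long* option $\chi(i,j-1)e_j$ and a *short* option $\chi(i,j)$. Switching from short to long adds $w_t$. Choose one option in each closed block and finish with $\chi(i,n)$ for the final value of $i$. The result has at most $4(\ell-1)+1\le20k$ segments, so it is a test path.

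Let $\tau^+$ use every long option. By (5),
$$z(\tau^*)-z(\tau^+)=\text{the sum of the absorbed vectors}, \tag{6}$$
and there are at most $n$ of these.

**Step 3: choosing a base path.** Add up the relations expressing the dependence of each member of $I_2$ on $I_1$. After a change of sign, this gives integers $\mu_t$ with
$$\Big\|\sum_t\mu_tw_t\Big\|\le\ell\rho,\qquad \sum_t|\mu_t|\le2\ell^2Q,\qquad \mu_t\le-1\ \text{ for the blocks of }I_2.$$
Let $\tau^0$ use the short option exactly where $\mu_t>0$. Let $g$ be a supergradient of $G$ at $z(\tau^0)$, so that $\|g\|\le L$.

If $\mu_t\ne0$, switching the option in block $t$ changes $z(\tau^0)$ by $\mathrm{sign}(\mu_t)w_t$. Both paths are test paths, so their values differ by at most $2\eta$. Concavity gives
$$\mathrm{sign}(\mu_t)\langle g,w_t\rangle\ge-2\eta. \tag{7}$$
On the other hand, $\sum_t\mu_t\langle g,w_t\rangle\le L\ell\rho=\ell\eta$. Applying (7) to all terms but one yields
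$$\mu_t\langle g,w_t\rangle\le\ell\eta+4\ell^2Q\eta\le\zeta,\qquad \zeta:=5\ell^2Q\eta.$$
A nonzero integer has magnitude at least $1$. Together with (7), this shows that $|\langle g,w_t\rangle|\le\zeta$ whenever $\mu_t\ne0$.

In particular, the bound holds on all of $I_2$. Every absorbed vector $w$ therefore satisfies
$$|\langle g,w\rangle|\le\ell Q\zeta+L\rho\le2\ell Q\zeta.$$

**Step 4: conclusion.** We have $z(\tau^+)-z(\tau^0)=\sum_{\mu_t>0}w_t$, a sum of fewer than $\ell$ terms. By (6) and concavity,
$$G(z(\tau^*))\le G(z(\tau^0))+\langle g,z(\tau^*)-z(\tau^0)\rangle\le y+\eta+\ell\zeta+2n\ell Q\zeta\le y+4n\ell Q\zeta.$$
Finally, $4n\ell Q\zeta=20n\ell^3Q^2\eta\le5\cdot10^4k^{7/2}n^{3/2}\sqrt{L\eta}$. ∎

## C Proof of Theorem 5.1 and Corollary 5.2

Replace $G$ by $z\mapsto\sup_{\|z'\|\le H}\{G(z')-L\|z-z'\|\}$. This function is concave and $L$-Lipschitz on $\mathbb R^k$, and it agrees with $G$ on the ball.

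**Two good events.** The map $\sigma^{-1}$ is $\kappa$-Lipschitz on $[\sigma(-B),\sigma(B)]$. By Hoeffding's inequality, the $j$-th estimate has error above $\nu$ with conditional probability at most $\delta/(4j^2)$. So, with probability at least $1-\delta/2$, all estimates satisfy $|\hat U-U|\le\nu$.

In round $t$, call $\tau$ *overrated* if $M(\tau)-U(\tau)>\eta$. This set is determined before the rollouts are drawn. If its probability under $\pi_M$ exceeds $\epsilon/(8B)$, the rollouts miss it with probability at most $\delta/(4t^2)$. So, with probability at least $1-\delta/2$, no such miss ever occurs. Assume both events from now on.

**Few representatives.** Let $p,p'\in\mathrm{Pre}(v)$ be distinct. When the later one was added, some suffix $u$ had $|\hat U(pu)-\hat U(p'u)|>4\nu$. Hence $|U(pu)-U(p'u)|>2\nu$, and $\|z(p)-z(p')\|>2\nu/L$. All these vectors have norm at most $n$, so comparing volumes gives
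$$|\mathrm{Pre}(v)|\le N:=(1+nL/\nu)^k=(2mHL/\epsilon)^{O(m)}.$$

**Few rounds.** A round that does not return adds a suffix satisfying (4). Suffixes are never removed and estimates never change. Hence (3) forbids the transition $\mathrm{next}(p_{h-1},e_h)=p_h$ in all later rounds. That transition was in use, so it had not been forbidden before. There are at most $EN^2$ possible transitions, and therefore at most $EN^2+1$ rounds.

**Correctness.** In the last round no test path is a counterexample. Every complete test path ending at $p\in\mathrm{Pre}(\text{sink})$ thus satisfies
$$|U(\tau)-\hat U(p)|\le4n\nu+\nu=\eta.$$
Apply Lemma 4.1 to the graph of $M$, between the empty path and $p$, with $y=\hat U(p)$. By the choice of $\eta$, this gives (1).

An overrated rollout would satisfy $M-\hat U>\eta-\nu=4n\nu$ and would be a counterexample. None was seen, so overrated trajectories have probability at most $\epsilon/(8B)$. Since $M-U\le2B$,
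$$E^{\pi_M}[M-U]\le\eta+\epsilon/4\le\epsilon/2.$$
This is (2), and Lemma 3.1 applies.

**Cost.** The graph of $M$ has at most $(E+1)N$ vertices and $EN$ edges. It therefore has at most $(4E^2N^2)^{20k}$ test paths, and they can be enumerated directly. Building $M$, planning and processing a counterexample take $\mathrm{poly}(E,N)$ operations and evaluations.

The number of evaluated trajectories is thus at most $(EN)^{O(k)}(B/\epsilon)\ln(2/\delta)$. Multiply by the number of labels per estimate and use $B^2\le\kappa$. This gives the stated bound. ∎

**Proof of Corollary 5.2.** The best safe policy pays no penalty. Hence
$$\mathrm{OPT}-\epsilon\le J_r(\hat\pi)-\lambda\mathrm{Viol}(\hat\pi)\le\mathrm{OPT}-(\lambda-\lambda^*)\mathrm{Viol}(\hat\pi).$$
Both claims follow. ∎

## D Proof of Theorem 5.3

**Lemma D.1.** *Let a deterministic MDP have $N\ge6$ trajectories. Suppose that for each trajectory $b$ there is an instance with $U(\tau)=u_0+\Delta\mathbf 1[\tau=b]$, where $\Delta>0$. Then accuracy $\epsilon=\Delta/3$ requires $T\ge2N/\Delta^2$.*

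*Proof.* Let $\mathbb P_b$ be the law of the interaction on instance $b$, and let $\mathbb P$ be its law when all labels are fair coins. Success on instance $b$ implies the event $F_b$ that the output policy generates $b$ with probability above $1/2$. These events are disjoint.

A query contributes to $\mathrm{KL}(\mathbb P\|\mathbb P_b)$ only if it contains $b$. It then contributes at most $\ln\cosh(\Delta/2)\le\Delta^2/8$. Each query contains two trajectories, so $\sum_b\mathrm{KL}(\mathbb P\|\mathbb P_b)\le T\Delta^2/4$. Pinsker's and Jensen's inequalities give
$$\frac23\le\frac1N\sum_b\mathbb P_b(F_b)\le\frac1N+\sqrt{\frac{T\Delta^2}{8N}}.$$
The claim follows. ∎

Both parts use a chain of $H$ states with $\gamma=1$ and a secret action sequence $b$.

**Part (i).** Let $\Delta=3\epsilon$ and $x_h=\mathbf 1[a_h=b_h]$ for $h=0,\dots,m$. Define
$$J_r=\Delta x_0,\qquad J_{c_j}=\Delta\Big(x_0+\sum_{1\le h<j}(x_h-1)-x_j\Big),\quad j=1,\dots,m. \tag{8}$$
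These are sums of per-step vectors of norm at most $\Delta\sqrt{m+1}\le1$.

The cost $J_{c_j}$ is positive exactly when the first mismatch with $b$ occurs at step $j$, and it then equals $\Delta$. So at most one cost is positive, and its penalty cancels the reward. For either penalty, $U=\Delta\mathbf 1[\tau=b]$. Apply Lemma D.1 with $N=|A|^{m+1}$.

**Part (ii).** The restriction of $\Psi$ to some line is nonconvex and piecewise affine, so its slope drops at some breakpoint. Thus there are $c^\circ$, a unit vector $u$, a number $t_0>0$ and slopes $s_->s_+$ with
$$\Psi(c^\circ+tu)-\Psi(c^\circ)=\begin{cases}s_-t,&-t_0\le t\le0,\\ s_+t,&0\le t\le t_0.\end{cases}$$

Let $D$ be the Hamming distance from the action sequence to $b$. Set
$$t=t_0(D-1)/H,\qquad J_c=c^\circ+tu,\qquad J_r=s_+t.$$
Spreading the constant terms evenly over the steps gives per-step vectors of norm $O(1/H)$.

If $D\ge1$, then $U=-\Psi(c^\circ)$. If $D=0$, the score is larger by $\Delta=(s_--s_+)t_0/H$. For large $H$ we have $\Delta\le1$, and Lemma D.1 applies with $N=2^H$. ∎

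## E Proof of Theorem 5.4

**Part (i).** Let $\xi(\tau)=(1,x,\dots,x^{\otimes q})/\sqrt{q+1}$ with $x=x(\tau)$. This vector has norm at most $1$ and dimension $d'=O(d^q)$.

A degree-$j$ monomial in the coordinates of $J(\tau)$ is the inner product of $x^{\otimes j}$ with a tensor of norm at most $R^j$. Take any rollout as $\tau_{\rm ref}$. Since $\Psi=\max_i\psi_i$, we can write
$$U(\tau)-U(\tau_{\rm ref})=f_{w^*}(\xi(\tau)),\qquad f_w(\xi):=\min_{i\le K}\langle w_i,\xi\rangle,$$
with $\|w_i^*\|\le B_0$ for a constant $B_0$ depending only on $\Psi$ and $R$. Let $\mathcal W$ be the set of all tuples obeying this norm bound. Put
$$\kappa_0=1/\sigma'(B_0),\qquad \iota=Kd'\ln(1+2B_0T)+\ln(2/\delta).$$

*The procedure.* Let $\mathcal L_t(w)$ be the cross-entropy of the first $t$ labels. In round $t\le T$, form
$$\mathcal C_t=\{w\in\mathcal W:\mathcal L_{t-1}(w)\le\min_{\mathcal W}\mathcal L_{t-1}+2\iota+1\}.$$
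Choose $w^t\in\mathcal C_t$ and $\pi_t$ maximizing $E^\pi f_w$ to within $\epsilon/4$. Roll out $\pi_t$ once, obtaining features $\xi_t$, and request one comparison with $\tau_{\rm ref}$. Return the uniform mixture of $\pi_1,\dots,\pi_T$. Write $y_t=f_{w^*}(\xi_t)$.

*Confidence sets.* Let $h_s(w)$ be one minus the Hellinger affinity between the label distributions of $w$ and $w^*$ in round $s$. Then $h_s(w)\ge(f_w(\xi_s)-y_s)^2/(2\kappa_0^2)$, and
$$\exp\Big(\sum_{s\le t}h_s(w)-\tfrac12(\mathcal L_t(w)-\mathcal L_t(w^*))\Big)$$
is a nonnegative supermartingale.

Take a $1/T$-net of $\mathcal W$, in the norm $\max_i\|w_i\|$, of size at most $(1+2B_0T)^{Kd'}$. By Ville's inequality and a union bound, with probability at least $1-\delta/2$ the exponent is at most $\iota$ for all $t$ and all net points.

Moving to a net point changes $f_w$ by at most $1/T$ and $\mathcal L_t$ by at most $1$. Since $h_s\ge0$, it follows that $w^*\in\mathcal C_t$. The net point nearest to $w^t$ has $\sum_{s<t}h_s\le2\iota+1$, so
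$$\sum_{s<t}(f_{w^t}(\xi_s)-y_s)^2\le\beta:=8\kappa_0^2(\iota+1). \tag{9}$$

*Overestimates are rare.* Define vectors of norm at most $1$ by
$$Z_s=\Big(\frac{(\xi_s,\ y_s/B_0)}{\sqrt2}\Big)^{\otimes K},\qquad W_t=\bigotimes_{i=1}^K\frac{(w_i^t/B_0,\ -1)}{\sqrt2}.$$
Then
$$\langle W_t,Z_s\rangle=\prod_{i=1}^K\frac{\langle w_i^t,\xi_s\rangle-y_s}{2B_0}.$$
Each factor lies in $[-1,1]$, and the smallest equals $(f_{w^t}(\xi_s)-y_s)/(2B_0)$. This has two consequences.

- By (9), $\sum_{s<t}\langle W_t,Z_s\rangle^2\le\beta/(4B_0^2)$.
- Let $o_t=(f_{w^t}(\xi_t)-y_t)_+/(2B_0)$. If $o_t>0$, every factor at $s=t$ is at least $o_t$. So $|\langle W_t,Z_t\rangle|\ge o_t^K$.

The $Z_s$ lie in the symmetric tensors, of dimension $D=\binom{d'+K}{K}$. Project $W_t$ onto that space and set $\Lambda_t=I+\sum_{s<t}Z_sZ_s^\top$. Cauchy–Schwarz gives
$$o_t^{2K}\le\Big(1+\frac{\beta}{4B_0^2}\Big)\|Z_t\|^2_{\Lambda_t^{-1}}.$$
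For vectors of norm at most $1$ in dimension $D$, the elliptical potential lemma [18, Lemma 11] gives $\sum_{t\le T}\|Z_t\|^2_{\Lambda_t^{-1}}\le2D\ln(1+T/D)$. Hence $\sum_to_t^{2K}=\tilde O(d'D)$.

*Suboptimality.* Since $w^*\in\mathcal C_t$, the suboptimality of $\pi_t$ is at most $\epsilon/4$ plus $2B_0$ times the conditional expectation of $o_t$. By the Azuma–Hoeffding and Jensen inequalities, with total failure probability at most $\delta$, the mixture has suboptimality at most
$$\frac\epsilon4+2B_0\Big(\frac1T\sum_to_t^{2K}\Big)^{1/(2K)}+2B_0\sqrt{\frac{\ln(2/\delta)}{2T}}.$$
This is at most $\epsilon$ for some $T=\tilde O(d'D/\epsilon^{2K})=\tilde O(d^{q(K+1)}/\epsilon^{2K})$.

**Part (ii).** If $\Psi\ne\max_i\psi_i$, there are $i$ and $c^*$ with $\Delta:=\psi_i(c^*)-\Psi(c^*)>0$. Choose $c^\circ$ inside an open set on which $\Psi=\psi_i$, and put $c(t)=c^\circ+t(c^*-c^\circ)$. Choose $\rho\in(0,1)$ so that $c(t)$ stays in this set for $|t|\le\rho$.

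Random normalized sign vectors and Hoeffding's inequality give $N=\lfloor e^{\rho^2s/4}\rfloor$ unit vectors $v_a\in\mathbb R^s$ whose pairwise inner products have magnitude at most $\rho$. Take $H=1$ and give action $a$ the features $(1,v_a,\dots,v_a^{\otimes q})/\sqrt{q+1}$. After padding with zeros, these fit in dimension $d$ with $s=\Omega(d^{1/q})$.

For a secret action $b$, set
$$t=\langle v_a,v_b\rangle,\qquad J_c=c(t),\qquad J_r=\psi_i(c(t)).$$
These are fixed polynomials in $t$ of degree at most $q$. Since $t^j=\langle v_a^{\otimes j},v_b^{\otimes j}\rangle$, they are linear in the features, with coefficient norms bounded by a constant $R$ independent of $d$. The score is $U=\Delta\mathbf 1[a=b]$, and Lemma D.1 finishes the proof.

**Part (iii).** The upper bound is part (i) with $q=1$ and $K=m+1$.

For the lower bound, use (8) with $|A|=\lfloor(d-1)/(m+1)\rfloor$. The features are a constant coordinate and the indicators of the chosen actions, all divided by $\sqrt{m+2}$. The rows of $\Theta$ then have norm at most $\Delta(m+2)^{3/2}$. This is at most $1$ when $\epsilon=\Delta/3$ is small, and Lemma D.1 applies. ∎

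## F Limitation

Theorem 5.1 is a complexity result with large constants, and no experiments are reported. It assumes known dynamics, and in stochastic MDPs it shows the expert stitched trajectories, which may be unsafe. We do not know whether rollouts alone suffice for every convex penalty. We also do not know whether the exponent $O(m^2)$ can be reduced to $O(m)$, or whether the dependence on $\epsilon$ in Theorem 5.4 is optimal.

Our guarantees concern the expert's penalized objective and, through Corollary 5.2, almost sure safety. They do not extend to the constraint $E^\pi J_c\le0$ with signed costs used in [1]. To see why, take the hinge and two actions with $(r,c)=(0,-\frac12)$ and $(t,t)$, where $0<t\le\frac12$. Both scores are zero for every $t$, yet the best feasible policy plays the second action with probability $1/(1+2t)$. For that problem, [1] is right that one-dimensional feedback is insufficient.
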